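# Time Encoding of Positive FRI Signals Without Noise Folding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noiseless stream of $L$ pulses is determined by about $2L$ samples. When white noise is added before acquisition, every linear sub-Nyquist sampler loses accuracy in proportion to its undersampling factor. We prove that an integrate-and-fire time encoding machine (IF-TEM) avoids this loss. We assume a known pulse, amplitudes in a fixed positive range, and Gaussian noise, but no minimum separation. Suppose that the pulse spectrum does not vanish on a given lowpass band. Then, in the low-noise limit, $O(L)$ firings attain the Cramér–Rao bound of a Nyquist-rate receiver for that band, up to any prescribed factor larger than one. The bound on the firings per pulse is independent of the delays and of the time-bandwidth product. With a leaky integrator and exact firing instants, $O(L)$ firings achieve the minimax error up to a constant above a logarithmic signal-to-noise ratio (SNR). For a class containing the Gaussian, Lorentzian and hyperbolic secant pulses, the benchmark is the entire continuous-time observation. For this class, above a polylogarithmic SNR, $O(L\log L)$ exact firings of the leaky machine form an approximately sufficient statistic for the noisy waveform.

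## I. Introduction

Sampling theory asks how many numbers are needed to represent an analog signal. For finite-rate-of-innovation (FRI) signals, the noiseless answer is the number of degrees of freedom: $L$ scaled and delayed copies of a known pulse can be recovered from about $2L$ samples, however short the pulse is [1], [2].

Noise changes this answer. Ben-Haim, Michaeli and Eldar [3] computed the Cramér–Rao bound (CRB) for FRI signals in continuous-time white noise. They showed that, for pulse streams, linear sampling near the rate of innovation can fall short of it by orders of magnitude. A sampler that does not know where the pulses are must collect noise from the whole observation window. In compressed sensing this effect is called noise folding [4].

An IF-TEM records the instants at which the integral of its input reaches a threshold [5], so its measurements depend on the signal. Alexandru and Dragotti [6] used it to recover separated pulses, and Hilton et al. [7] removed the separation for Dirac impulses. Rudresh et al. [8] and Naaman, Mulleti and Eldar [9] treated general pulses through their Fourier coefficients. In [9], $2L+2$ firings are proved sufficient without noise, and robustness is studied by simulation. Florescu [10] proved error bounds under bounded noise, which require separation and are propagated from each pulse to the next. Time encoding has also been compared with clocked sampling in terms of quantization [11] and of noiseless multichannel sample complexity [12].

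To our knowledge, none of this work determines how much of the information in a noisy pulse stream a time encoder can retain. For an isolated pulse, timing by a threshold behind a matched filter is classical practice. The difficulty is to find one encoder that works uniformly over all streams, including those in which arbitrarily many pulses overlap.

Our contribution is threefold. Throughout, the pulse is known, the amplitudes lie in a fixed positive range, and white Gaussian noise enters before the sampling kernel.

1. For any pulse whose spectrum has no zero in a lowpass band, a bias-free IF-TEM with $O(L)$ firings attains the CRB of that band within a prescribed factor as the noise tends to zero (Theorem 2). For pulses that admit the matched design of Section III-A, the band is unlimited and the loss is exponentially small in the number of firings per pulse.
2. With a leak and exact firing instants, $O(L)$ firings give in-band mean squared error $O(\sigma^2L)$ above a logarithmic SNR, where $\sigma^2$ is the noise level (Theorem 3). On a long window this order is optimal for any receiver, and linear samplers need a number of samples of Nyquist order to reach it (Theorem 5).
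3. In the matched design, with a leak, exact instants and a polylogarithmic SNR, the whole noisy waveform can be simulated from $O(L\log L)$ firings with small error in total variation (Theorem 4). Every test or estimator for the waveform therefore has a counterpart that uses only the firings.

The proofs start from the zero-counting idea behind [9]: a function that the measurements do not see has a zero between any two firings. We make this quantitative by dividing out those zeros, a device familiar from de Branges spaces [13], and estimating the result by Hermite's interpolation formula [14]. At finite SNR we measure the error on the waveform rather than on the parameters, as in work on Fourier-sparse signals without a frequency gap [15].

Section II states the problem. Section III gives the kernels, the estimator and the CRB result. Section IV treats finite SNR, and Section V gives the lower bound for linear samplers. Section VI concludes. Two technical lemmas are proved in the Appendix.

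## II. Problem Formulation and Preliminaries

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $f^\vee(t)=f(-t)$. The $L^2(\mathbb R)$ norm is $\|\cdot\|$, and $\partial$ is the time derivative. With a subscript, $\delta_\tau$ is the unit mass at $\tau$. The operator $P_\Omega$ is the ideal lowpass filter on $[-\Omega,\Omega]$, and $P_\infty$ is the identity.

### A. Time Encoding Machine

The machine has a threshold $\delta>0$ and a leak $\alpha\ge0$. For a continuous input $y$ on $[0,T]$, its state obeys

$$v'=-\alpha v+y,\qquad v(0)=0 .$$

Whenever $v$ reaches $\delta$, the machine fires and $v$ is reset to zero. For $\alpha=0$ this is the IF-TEM of [9] with zero bias and unit integrator constant.

Let $\mathbf t=(t_1,\dots,t_N)$ be the firing instants in $(0,T]$, and put $t_0=0$. Then

$$\int \chi_n(s)y(s)\,ds=\delta,\qquad \chi_n(s)=e^{-\alpha(t_n-s)}\mathbf 1_{(t_{n-1},t_n)}(s),\quad 1\le n\le N. \tag{1}$$

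### B. Problem Formulation

Let $h\in L^1\cap L^2$ be a known real pulse with $\hat h(0)=1$, and fix $0<a_{\min}<a_{\max}$. The class $\mathcal X_L$ consists of the signals

$$x=h*\mu,\qquad \mu=\sum_{\ell=1}^La_\ell\delta_{\tau_\ell},\qquad \tau_\ell\in(0,T),\quad a_\ell\in[a_{\min},a_{\max}].$$

The received waveform is $X=x+\sigma\xi$, where $\xi$ is standard white Gaussian noise on $\mathbb R$. It passes through a kernel $g$, and the machine encodes $y=g*X$.

For distinct delays, listed in increasing order, let $\theta=(a_\ell,\tau_\ell)_{\ell=1}^L$ and let $\mathbf D$ be the derivative of $\theta\mapsto x$. A receiver that observes $P_\Omega X$ has Fisher information $\sigma^{-2}\mathbf J_\Omega$, where

$$\mathbf J_\Omega=\mathbf D^*P_\Omega\mathbf D .$$

For finite $\Omega$, this receiver has all the Nyquist-rate samples of the band. For $\Omega=\infty$, it has the entire waveform. Our aim is to match its accuracy with a number of firings that does not grow with $T$.

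## III. Estimation of Noisy FRI Signals from IF-TEM Measurements

### A. Sampling Kernel

Let $w\ge0$ be an even function that is not almost everywhere zero. We call $w$ an *analytic weight* with parameters $W>0$ and $\Lambda\ge1$ if there is a nonzero even positive measure $\nu$, with no mass in $(-W,W)$, such that

$$\frac{1}{\Lambda w(\omega)}\le\int e^{2u\omega}\,d\nu(u)\le\frac{\Lambda}{w(\omega)}\qquad\text{for all }\omega, \tag{2}$$

where $1/0=\infty$. Such a weight is positive near zero and is $O(e^{-2W|\omega|})$. Hence

$$\|\psi\|_w^2=\frac1{2\pi}\int w\,|\hat\psi|^2\,d\omega$$

defines a norm on compactly supported distributions.

Let $\rho=g*h$ be the filtered pulse. We use two designs.

**Equalizing design.** Suppose that $\Omega<\infty$ and that $\hat h$ has no zero in $[-\Omega,\Omega]$. This is the analogue of the assumption on the pulse in [9]. Choose $B>\Omega$ such that $\hat h$ has no zero in $[-B,B]$. On this band set

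$$\hat\rho(\omega)=1-|\omega|/B,\qquad \hat g=\hat\rho/\hat h,$$

and set both to zero elsewhere. Then $\rho$ is the Fejér kernel. Both $\hat\rho$ and $|\hat g|^2$ satisfy (2), with the measures $e^{-2B|u|}du$ and $|u|e^{-2B|u|}du$ on $|u|\ge1/B$, respectively. Only the band $[-B,B]$ reaches the machine, so outside Section V we replace $h$ by $P_Bh$ in this design.

**Matched design.** Suppose that $h*h^\vee$ is nonnegative with integrable derivative, and that $|\hat h|^2$ is an analytic weight. Take $g=h^\vee$ and $\Omega=\infty$. The Gaussian pulse $\hat h=e^{-\omega^2/2}$ qualifies, with $d\nu=e^{-u^2}du$ on $|u|\ge1$. So do the Lorentzian pulse $\hat h=e^{-|\omega|}$ and the hyperbolic secant pulse $\hat h=\operatorname{sech}\omega$, with $\nu=\delta_1+\delta_{-1}$.

In both designs, $\rho\ge0$, $\int\rho=1$, $\rho(0)>0$ and $\rho'\in L^1$. Moreover, $\hat\rho$ and $|\hat g|^2$ are analytic weights with common parameters $(W,\Lambda)$. Fix $r>0$ such that

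$$r\le W/32,\qquad \rho_*:=\min_{|t|\le2r}\rho(t)>0 .$$

Enlarging $T$ to a multiple of $r$, we divide $[0,T]$ into *bins* $I_j=[jr,(j+1)r]$. The number $T/r$ plays the role of the time-bandwidth product.

Below, $c$ and $C$ denote positive constants that depend only on the design and on $a_{\max}/a_{\min}$. They never depend on $L$, $T$, $\sigma$, the threshold or the delays.

### B. FRI TEM Sampling

The process $g*\xi$ has smooth paths. For a compactly supported distribution $\varphi$, we may therefore define $\langle g^\vee*\varphi,X\rangle=\varphi(g*X)$ path by path, and likewise for $\xi$. Let

$$S=\operatorname{span}\{g^\vee*\chi_n:1\le n\le N\},$$

and let $\Pi$ be the orthogonal projection onto $S$. The spanning functions are linearly independent, because $\hat g\ne0$ near zero and the $\hat\chi_n$ are independent entire functions. By (1),

$$\langle g^\vee*\chi_n,X\rangle=\delta,\qquad 1\le n\le N. \tag{3}$$

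Thus the firing instants determine $\Pi X$, the unique element of $S$ with these inner products. We will show that $S$ nearly contains every direction that matters for estimation.

A real distribution $\psi$ has *type* $(n_j)$ if $\psi=\sum_j\psi_j$, where $\psi_j$ is a combination of the terms $\delta_\tau,\partial\delta_\tau,\dots,\partial^{\,n(\tau)-1}\delta_\tau$ at points $\tau\in I_j$, with $\sum_\tau n(\tau)\le n_j$. The points may be arbitrarily close. Put

$$\varepsilon_m=3\Lambda\,8^{-m}.$$

**Lemma 1.** *Let $w$ be an analytic weight with parameters $(W,\Lambda)$, or such a weight divided by $r^{-2}+\omega^2$. Let $\mathcal C$ be a finite family of nonzero finite positive measures carried by pairwise disjoint bounded intervals, where single points are allowed. Let $m\ge1$ be an integer, and suppose that every bin with $n_j\ge1$ contains at least $2n_j+m$ of these intervals in its interior. Then every $\psi$ of type $(n_j)$ satisfies*

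$$\min_{\varphi\in\operatorname{span}\mathcal C}\|\psi-\varphi\|_w\le\varepsilon_m\|\psi\|_w .$$

*Proof.* See Appendix A. ∎

The error is relative to $\|\psi\|_w$, however much cancellation there is in $\psi$. The factor $\varepsilon_m$ depends neither on the $n_j$ nor on the number of bins. This is why no separation is needed.

### C. Recovery Guarantees

Let $N_j$ be the number of firings in $(jr,(j+1)r]$. Given an integer $q$, define the *capacity* of the bin $I_j$ as $k_j=\lfloor N_j/q\rfloor$.

**Theorem 1.** *Consider either design and let $0<\eta\le1/2$. There is an integer $q\ge5$, depending only on the design and on $\eta$, with the following property. For every $T$, every $\alpha\ge0$, every firing sequence and every $\psi$ of type $(2k_j)$,*

$$\|\Pi(h*\psi)\|^2\ge(1-\eta)\,\|P_\Omega(h*\psi)\|^2. \tag{4}$$

*In the matched design one can take $q=m+5$ for any integer $m\ge1$ with $\varepsilon_m^2\le\eta$.*

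*Proof.* The interior of $I_j$ contains at least $N_j-1$ of the intervals $(t_{n-1},t_n)$. If $q=4(d+1)+m+1$ for an integer $d\ge0$, then

$$N_j-1\ge4(d+1)k_j+m\qquad\text{whenever }k_j\ge1 .$$

So Lemma 1, with $w=\hat\rho$ and $\mathcal C=\{\chi_n\}$, applies to every distribution of type $(2(d+1)k_j)$.

In the matched design, $g^\vee=h$ and $\|\varphi\|_{\hat\rho}=\|h*\varphi\|$. Taking $d=0$ shows that $h*\psi$ is within $\varepsilon_m\|h*\psi\|$ of $S$, which gives (4).

In the equalizing design, the function $b=|\hat h|^2/\max(\hat\rho,\hat\rho(\Omega))$ is even, continuous and positive on $[-B,B]$. Choose a real even polynomial $p$ with $(1-\eta/2)b\le p\le b$ on this interval. Let $d$ be its degree, and let $p_0,p_1>0$ be its minimum and maximum there. Choose $m$ such that $\varepsilon':=\varepsilon_m\sqrt{p_1/p_0}\le\eta/8$. By the choice of $p$,

$$Q:=\frac1{2\pi}\int p\,\hat\rho\,|\hat\psi|^2\ge(1-\eta/2)\|P_\Omega(h*\psi)\|^2,\qquad |\hat g|^2\le\hat\rho/p\ \text{ on }[-B,B].$$

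The distribution $\psi_1=p(-i\partial)\psi$ is real and has type $(2(d+1)k_j)$. We have $\|\psi_1\|_{\hat\rho}^2\le p_1Q$ and $\|\psi\|_{\hat\rho}^2\le Q/p_0$. Lemma 1 gives $\varphi\in\operatorname{span}\{\chi_n\}$ with $\|\psi_1-\varphi\|_{\hat\rho}\le\varepsilon_m\sqrt{p_1Q}$. The function $f=g^\vee*\varphi$ lies in $S$ and satisfies

$$\langle h*\psi,f\rangle=\langle\psi,\varphi\rangle_{\hat\rho}\ge(1-\varepsilon')Q,\qquad \|f\|\le\|\varphi\|_{\hat\rho/p}\le(1+\varepsilon')\sqrt Q .$$

Therefore

$$\|\Pi(h*\psi)\|^2\ge\Big(\frac{1-\varepsilon'}{1+\varepsilon'}\Big)^2Q\ge(1-\eta/2)Q,$$

and (4) follows. ∎

Call a stream a *candidate* if it has at most $L$ pulses, its amplitudes lie in $[0,2a_{\max}]$, and its delays can be assigned to bins containing them so that $I_j$ receives at most $k_j$ of them. The candidates form a compact set that contains zero.

**Algorithm 1** (estimation from firing instants).

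1. Count the firings in each bin and compute the capacities $k_j$.
2. Solve the linear system (3) for $\Pi X$.
3. Return a candidate $\bar x$, chosen measurably, that minimizes $\|\Pi X-\Pi\bar x\|$. Denote its parameters by $\bar\theta$.

The difference of two candidates has the form $h*\psi$ with $\psi$ of type $(2k_j)$. If $x$ is itself a candidate, then $\|\Pi X-\Pi\bar x\|\le\sigma\|\Pi\xi\|$, and Theorem 1 gives

$$\|P_\Omega(\bar x-x)\|\le\sqrt2\,\|\Pi(\bar x-x)\|\le3\sigma\|\Pi\xi\|. \tag{5}$$

To make $x$ a candidate, we choose the threshold

$$\delta=a_{\min}/M,\qquad M\ge\frac{q+3}{r\rho_*}. \tag{6}$$

Let $y_0=\rho*\mu\ge0$ be the noiseless input of the machine, and let $L_j$ be the number of delays within distance $r$ of $I_j$. Then $y_0\ge L_ja_{\min}\rho_*$ on $I_j$, so

$$\int_{I_j}y_0\ge(q+3)L_j\,\delta. \tag{7}$$

In the matched design, for $M\ge C$, condition (6) holds with

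$$m=\lfloor Mr\rho_*\rfloor-8,\qquad q=m+5,\qquad \eta=\varepsilon_m^2\le Ce^{-cM}. \tag{8}$$

**Theorem 2.** *Consider either design, with $\alpha=0$, with $\eta$ and $q$ as in Theorem 1, and with the threshold (6). Let $x\in\mathcal X_L$ have distinct delays, and suppose that the noiseless machine does not fire exactly at time $T$. Almost surely, for all sufficiently small $\sigma$,*

$$N\le M\sum_{\ell}a_\ell/a_{\min}.$$

*As $\sigma\to0$, the error $(\bar\theta-\theta)/\sigma$ converges in distribution to a centered Gaussian vector whose covariance satisfies*

$$\boldsymbol\Sigma\preceq(1-\eta)^{-1}\mathbf J_\Omega^{-1}.$$

*The same holds if the instants are recorded with errors $o(\sigma)$. In the matched design, $\Omega=\infty$ and one can take $\eta\le Ce^{-cM}$ for $M\ge C$.*

*Proof.* Fix a realization of $\xi$ and let $\sigma\to0$.

*Firing instants.* The function $y_0$ is nonnegative, analytic and not identically zero, so $V(t)=\int_0^ty_0$ is strictly increasing. The instant $t_n$ is the first time at which $\int_0^ty$ reaches $n\delta$. Hence eventually $N=\lfloor V(T)/\delta\rfloor\le\sum_\ell a_\ell/\delta$, and $t_n\to V^{-1}(n\delta)$.

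By (7), the interior of $I_j$ contains at least $qL_j$ of the limiting instants. Thus $k_j\ge L_j$, both in the limit and for small $\sigma$. Every stream with parameters in a fixed neighborhood of $\theta$ is then a candidate.

Let $\Pi_0$ be the projection associated with the limiting instants. The functions $g^\vee*\chi_n$ converge to a linearly independent family, so $\Pi\to\Pi_0$ in norm and $\Pi\xi\to\Pi_0\xi$. If the instants are recorded with errors $o(\sigma)$, these statements hold for the recorded instants, for which (3) holds up to $o(\sigma)$. In either case, Step 2 of the algorithm returns $\Pi x+\sigma\zeta_\sigma$ with $\zeta_\sigma\to\Pi_0\xi$.

*Consistency.* As in (5), $\|P_\Omega(\bar x-x)\|\le3\sigma\|\zeta_\sigma\|\to0$. The estimated measures lie in a weakly compact set. Any limit point has the same Fourier transform as $\mu$ near zero, and so equals $\mu$. Since $\mu$ has $L$ distinct atoms and the estimates have at most $L$, we obtain $\bar\theta\to\theta$.

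*Limit law.* Eventually $\bar\theta$ is an unconstrained local minimizer. Its first-order condition, together with $\bar x-x=(\mathbf D+o(1))(\bar\theta-\theta)$, gives

$$\big(\mathbf D^*\Pi_0\mathbf D+o(1)\big)\frac{\bar\theta-\theta}{\sigma}=\mathbf D^*\Pi_0\xi+o(1).$$

Every vector in the range of $\mathbf D$ is $h*\psi$, where $\psi$ is a combination of the $\delta_{\tau_\ell}$ and $\partial\delta_{\tau_\ell}$. Such a $\psi$ has type $(2k_j)$. By Theorem 1,

$$\mathbf D^*\Pi_0\mathbf D\succeq(1-\eta)\mathbf J_\Omega\succ0 .$$

The projection $\Pi_0$ is deterministic. The limit is therefore Gaussian with covariance $(\mathbf D^*\Pi_0\mathbf D)^{-1}$, which proves the bound. The last assertion is (8). ∎

### D. IF-TEM Parameter Selection

Neither the kernel nor the threshold depends on $L$ or $T$. A cluster of pulses produces proportionally more firings, which is what Lemma 1 requires.

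In [9], a bias larger than the signal keeps the machine firing throughout the window, and every retained Fourier coefficient costs a firing. Here the bias is zero and the kernel passes the whole band, so the firings concentrate at the pulses.

For the matched design, Theorem 2 shows that $\|\bar x-x\|^2/\sigma^2$ has a limit with mean at most $2L/(1-Ce^{-cM})$. The continuous-time bound of [3] is $2L$.

## IV. Noise Robustness at Finite SNR

Without a leak, the integrator accumulates noise between pulses, and the noise level at which Theorem 2 takes effect may depend on $T$ and on $x$. For bounds that are uniform over $\mathcal X_L$, we now take $\alpha=1/r$. In this section the firing instants are recorded exactly.

### A. Leaky Integration

The projection $\Pi$ depends on the noise, so $\|\Pi\xi\|^2$ need not have a chi-square law. The next lemma controls this dependence.

**Lemma 2.** *Consider either design with $\alpha=1/r$ and the threshold (6), and let $x\in\mathcal X_L$. There are an event $\mathcal E$ and a random variable $\Gamma\ge0$ such that, for all $u>0$,*

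$$\mathbb P(\mathcal E^c)\le C\frac Tr\,e^{-c\delta^2/\sigma^2},\qquad \mathbb E\Gamma^2\le CML,\qquad \mathbb P\big(\Gamma>C\sqrt{ML}+u\big)\le e^{-u^2/2}.$$

*On $\mathcal E$ the following hold.*

*(a) The signal $x$ is a candidate, and $N\le CML$.*

*(b) We have $|\langle f,\xi\rangle|\le\Gamma\|f\|$ for all $f\in S$. In the matched design, this also holds for all $f\in S+h*\psi$ with $\psi$ of type $(2k_j)$.*

*Proof.* See Appendix B. ∎

### B. Mean Squared Error

**Theorem 3.** *Consider either design with $\alpha=1/r$, $\eta=1/2$ and equality in (6). If $a_{\min}^2/\sigma^2\ge C\log(2LT/r)$, then*

$$\sup_{x\in\mathcal X_L}\mathbb E\|P_\Omega(\bar x-x)\|^2\le C\sigma^2L .$$

*For every $x\in\mathcal X_L$, the machine fires at most $CL$ times with probability at least $1-e^{-ca_{\min}^2/\sigma^2}$.*

*Proof.* Here $M$ is a constant. On $\mathcal E$, Lemma 2 gives $\|\Pi\xi\|\le\Gamma$, so (5) bounds the error by $3\sigma\Gamma$. Off $\mathcal E$, the error is at most $3La_{\max}\|h\|$. With $s=a_{\min}^2/\sigma^2$, the mean squared error is therefore at most

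$$C\sigma^2L\Big(1+\frac{LT}{r}\,s\,e^{-cs}\Big).$$

The bracket is bounded under the assumption on $s$. The firing count follows from Lemma 2(a). ∎

### C. Sufficiency of the Firing Instants

Theorems 2 and 3 concern one estimator. The next result applies to every inference problem, such as deciding whether two pulses are closer than a given distance. It uses approximate sufficiency in the sense of Le Cam [16].

**Theorem 4.** *Consider the matched design with $\alpha=1/r$ and $\delta=a_{\min}/M$. Let $0<\gamma\le1/2$, and suppose that*

$$M\ge C\log\frac{2L}{\gamma},\qquad \frac{a_{\min}^2}{\sigma^2}\ge CM^2\log\frac{2T}{r\gamma}.$$

*There is a randomized map from firing sequences to waveforms, depending on the model parameters but not on $x$, with the following property. For every $x\in\mathcal X_L$, the law of its output is within total variation distance $\gamma$ of the law of $X$. Moreover, $N\le CML$ with probability at least $1-\gamma$.*

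*Proof.* We use an approximate form of the Fisher–Neyman factorization. Identify $X$ with its primitive, a random continuous function, so that regular conditional laws exist. Let $\mathbb P_x$ be the law of $X$. Its density with respect to the law $\mathbb P_0$ of pure noise is

$$\mathcal L_x(X)=\exp\big(\sigma^{-2}\langle x,X\rangle-\tfrac12\sigma^{-2}\|x\|^2\big).$$

Take $m$, $q$ and $\eta$ from (8), and write $\varepsilon=\varepsilon_m$. By Theorem 1, $\|\Delta-\Pi\Delta\|\le\varepsilon\|\Delta\|$ for every difference $\Delta$ of two candidates. Put

$$\Gamma_0=C\sqrt{ML}+\sqrt{2\log(8/\gamma)},$$

with $C$ from Lemma 2. Under our assumptions, the event $\mathcal E_0=\mathcal E\cap\{\Gamma\le\Gamma_0\}$ has probability at least $1-\gamma/4$. This already gives the firing count.

*The map.* Let $\mathcal G$ be the set of waveforms $X$ such that, for every candidate $x'$ and $\Delta=x'-\bar x$,

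$$|\langle\Delta-\Pi\Delta,\,X-\bar x\rangle|\le4\sigma\Gamma_0\,\varepsilon\|\Delta\|. \tag{9}$$

Here $\Pi$, $\bar x$ and the candidates are computed from the firings of $X$, so $\mathcal G$ does not depend on $x$. Given $\mathbf t$, we draw a waveform from the probability law

$$\mathbb K(dX\mid\mathbf t)\ \propto\ \mathbf 1_{\mathcal G}(X)\,\mathcal L_{\bar x}(X)\,\mathbb P_0(dX\mid\mathbf t).$$

If the right side cannot be normalized, we output zero.

*Typical firing sequences.* Fix $x$. Let $\mathcal T_x$ be the set of $\mathbf t$ for which $x$ is a candidate and $\|x-\bar x\|\le3\sigma\Gamma_0$. On $\mathcal E_0$, we have $\mathbf t\in\mathcal T_x$ by (5). Writing $X-\bar x=\sigma\xi+(x-\bar x)$ and using Lemma 2(b), we also have $X\in\mathcal G$ on $\mathcal E_0$.

*Comparison of conditional laws.* Let $\mathbf t\in\mathcal T_x$ and $\Delta=x-\bar x$. For waveforms with firing sequence $\mathbf t$,

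$$\sigma^2\log\frac{\mathcal L_x}{\mathcal L_{\bar x}}=\Big[\langle\Pi\Delta,X-\bar x\rangle-\tfrac12\|\Delta\|^2\Big]+\langle\Delta-\Pi\Delta,X-\bar x\rangle .$$

By (3), the bracket depends on $X$ only through $\mathbf t$. By (9), the last term has modulus at most $\sigma^2\beta$ on $\mathcal G$, where $\beta=12\varepsilon\Gamma_0^2$.

Now $\mathbb P_x(dX\mid\mathbf t)$ is proportional to $\mathcal L_x(X)\,\mathbb P_0(dX\mid\mathbf t)$. If $\mathbb P_x(\mathcal G\mid\mathbf t)>0$, the density of $\mathbb K(\cdot\mid\mathbf t)$ with respect to $\mathbb P_x(\cdot\mid\mathbf t,\mathcal G)$ therefore lies between $e^{-2\beta}$ and $e^{2\beta}$. It follows that

$$d_{\rm TV}\big(\mathbb K(\cdot\mid\mathbf t),\mathbb P_x(\cdot\mid\mathbf t)\big)\le2\beta+\mathbb P_x(\mathcal G^c\mid\mathbf t).$$

This inequality is trivial if $\mathbb P_x(\mathcal G\mid\mathbf t)=0$. Averaging over $\mathbf t$ bounds the distance in the theorem by

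$$2\beta+\mathbb P_x(\mathcal G^c)+\mathbb P_x(\mathbf t\notin\mathcal T_x)\le Ce^{-cM}\Big(ML+\log\frac8\gamma\Big)+\frac\gamma2 .$$

The assumption on $M$ makes this at most $\gamma$. ∎

## V. Comparison with Linear Sampling

A *linear sampler* observes $\langle\phi_n,X\rangle$ for fixed functions $\phi_1,\dots,\phi_N\in L^2$. This includes uniform, nonuniform and multichannel clocked sampling. Its limits also apply to any receiver that first reduces the waveform to $N$ fixed Fourier coefficients, whether or not a time encoder follows. The next theorem is a quantitative form of the loss identified in [3], [4], proved by standard arguments.

**Theorem 5.** *Let $h$ be as in Section II-B, let $0<\Omega\le\infty$, and let $T\ge CL$. For every linear sampler with $N$ samples and every estimator $\tilde x$ based on them,*

$$\sup_{x\in\mathcal X_L}\mathbb E\|P_\Omega(\tilde x-x)\|^2\ge cL\min\Big(a_{\min}^2,\ \sigma^2\frac TN\Big).$$

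*For estimators that use all of $X$, the lower bound $cL\min(a_{\min}^2,\sigma^2)$ holds. Here $c$ and $C$ depend only on $h$, $\Omega$ and $a_{\max}/a_{\min}$.*

*Proof.* We may take the $\phi_n$ orthonormal. Let $P$ be the projection onto their span, and let $h_\tau=h(\cdot-\tau)$. Then

$$\int_{\mathbb R}\|Ph_\tau\|^2\,d\tau=\sum_n\|\phi_n*h^\vee\|^2\le N\|\hat h\|_\infty^2 .$$

Hence $\|Ph_\tau\|^2\le2N\|\hat h\|_\infty^2/T$ on a subset of $(0,T)$ of measure at least $T/2$. A greedy choice gives $L$ points $\tau_\ell$ of this subset that are separated by $T/(4L)$.

Choose $0<\Omega_0\le\Omega$ with $|\hat h|\ge1/2$ on $[-\Omega_0,\Omega_0]$. Ingham's inequality [17] states that points separated by $2\pi/\Omega_0$ satisfy

$$\int_{-\Omega_0}^{\Omega_0}\Big|\sum_\ell b_\ell e^{-i\omega\tau_\ell}\Big|^2d\omega\ge c\,\Omega_0\sum_\ell|b_\ell|^2 .$$

Since $T\ge CL$, we get $\|P_\Omega\sum_\ell b_\ell h_{\tau_\ell}\|^2\ge c\sum_\ell b_\ell^2$ for real $b_\ell$.

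Consider the $2^L$ streams with these delays and with amplitudes $a_{\min}+\lambda s_\ell$, where $s\in\{0,1\}^L$ and

$$\lambda=\min\Big(a_{\max}-a_{\min},\ \frac{\sigma}{\|\hat h\|_\infty}\sqrt{\frac T{2N}}\Big).$$

Changing one bit changes the law of the samples by at most $\lambda\|Ph_{\tau_\ell}\|/(2\sigma)\le1/2$ in total variation. Under this condition, Assouad's lemma [18, Theorem 2.12] states that every estimator of $s$ makes at least $L/4$ bit errors in expectation for some $s$.

Rounding $\tilde x$ to the nearest of these streams, in the norm $\|P_\Omega\cdot\|$, at most doubles its error. Its worst mean squared error is therefore at least $cL\lambda^2$. For the full observation, use the same streams with $\lambda=\min(a_{\max}-a_{\min},\sigma/\|h\|)$. ∎

Thus, for $T\ge CL$, Theorem 3 is optimal up to a constant among all receivers. At high SNR, a linear sampler with the same budget of $O(L)$ measurements is worse by a factor of order at least $T/L$. In the range

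$$C\log(2LT/r)\le a_{\min}^2/\sigma^2\le T/L,$$

its worst-case error is at least $cLa_{\min}^2$, which is the order of the energy of a separated stream. The error of the time encoder remains $O(\sigma^2L)$.

## VI. Conclusions

For streams of a known pulse with amplitudes in a fixed positive range, time encoding can combine a measurement count of the order of the degrees of freedom with the noise performance of Nyquist-rate sampling. No minimum separation is needed, and no linear sampler has both properties.

The constants are not optimized, and our bound on the firings per pulse is far above the noiseless minimum of two. The kernels are ideal and noncausal. Theorems 3 and 4 assume exact instants, so they count firings rather than bits. The last step of Algorithm 1 is nonconvex, and we make no claim about its running time. In the matched design with $\alpha=1/r$, the linear Step 2 alone gives $\|\Pi X-x\|\le Ce^{-cM}\|x\|+\sigma\Gamma$ on $\mathcal E$, by (4), (8) and Lemma 2.

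## Appendix

### A. Proof of Lemma 1

Let $\varphi$ be the $w$-orthogonal projection of $\psi$ onto $\operatorname{span}\mathcal C$, and let $\psi^\perp=\psi-\varphi$. Define $U$ by $\hat U=w\,\widehat{\psi^\perp}$. We use the dual norm

$$\|F\|_*^2=\frac1{2\pi}\int\frac{|\hat F|^2}{w}\,d\omega,$$

which can be finite only if $\hat F=0$ almost everywhere on $\{w=0\}$. Then

$$\|U\|_*=\|\psi^\perp\|_w,\qquad \psi(U)=\|\psi^\perp\|_w^2,\qquad |\psi(F)|\le\|\psi\|_w\|F\|_* .$$

It therefore suffices to construct a function $F$ with

$$\psi(F)=\psi(U),\qquad \|F\|_*\le\varepsilon_m\|U\|_* . \tag{10}$$

*Step 1: construction.* The function $U$ is real and analytic on $\mathbb R$. By orthogonality, $\int U\,d\chi=0$ for each $\chi\in\mathcal C$. Hence $U$ has a zero in each of the disjoint intervals.

For every $j$ with $n_j\ge1$, we define three polynomials.

- $A_j$ is monic of degree $n_j$ and has its roots in $I_j$. They include the points of $\psi_j$ with their multiplicities, so $\psi_j$ annihilates every smooth multiple of $A_j$.
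- $Z_j$ is monic of degree $2n_j+m$, and its roots are distinct zeros of $U$ in the interior of $I_j$.
- $H_j$ is the remainder of $Z_j$ on division by $A_j$.

Put

$$R=1-\prod_j\Big(1-\frac{H_j}{Z_j}\Big),\qquad F=UR .$$

The poles of $R$ are simple and lie at zeros of $U$, so $F$ is holomorphic wherever $U$ is. Furthermore,

$$U-F=\frac{U}{\prod_jZ_j}\prod_j(Z_j-H_j)$$

is a smooth multiple of every $A_j$. This gives $\psi(F)=\psi(U)$.

*Step 2: $R$ is small away from the real axis.* Let $z_j$ be the midpoint of $I_j$, write $n=n_j$, and suppose that $s=|z-z_j|\ge16r$. The function $Z_j/A_j$ is a polynomial plus $H_j/A_j$, and the latter vanishes at infinity. The residue theorem gives Hermite's formula

$$\frac{H_j(z)}{A_j(z)}=\frac1{2\pi i}\oint_{|\zeta-z_j|=r}\frac{Z_j(\zeta)}{A_j(\zeta)}\,\frac{d\zeta}{z-\zeta}.$$

All roots of $A_j$ and $Z_j$ lie within $r/2$ of $z_j$. On the contour, $|Z_j|\le(3r/2)^{2n+m}$ and $|A_j|\ge(r/2)^n$. At $z$, we have $|A_j|\le(s+r/2)^n$ and $|Z_j|\ge(s-r/2)^{2n+m}$. Hence

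$$\Big|\frac{H_j(z)}{Z_j(z)}\Big|\le\frac r{s-r}\Big(\frac{3(2s+r)}{2s-r}\Big)^n\Big(\frac{3r}{2s-r}\Big)^{n+m}.$$

For $s\ge16r$,

$$\frac r{s-r}\le\frac{16r}{15s},\qquad \frac{3(2s+r)}{2s-r}\le4,\qquad \frac{3r}{2s-r}\le\frac{48r}{31s}\le\frac18 .$$

Since $n\ge1$, it follows that

$$\Big|\frac{H_j(z)}{Z_j(z)}\Big|\le\frac{16}{15}\cdot\frac{48}{31}\cdot\frac{r^2}{s^2}\,4^n\,8^{-(n+m-1)}\le7\cdot8^{-m}\frac{r^2}{|z-z_j|^2}.$$

The midpoints are spaced by $r$. For $|\operatorname{Im}z|\ge16r$, comparison with an integral gives

$$\sum_j\frac{r^2}{|z-z_j|^2}\le\frac1{256}+\frac\pi{16}<0.21 .$$

Thus $\sum_j|H_j/Z_j|\le1.5\cdot8^{-m}$, and

$$|R(z)|\le\exp(1.5\cdot8^{-m})-1\le\varepsilon_*:=2\cdot8^{-m}\qquad(|\operatorname{Im}z|\ge16r). \tag{11}$$

Since $W\ge32r$, Cauchy's estimate also gives $|R'(z)|\le\varepsilon_*/(16r)$ for $|\operatorname{Im}z|\ge W$.

*Step 3: the norm of $F$.* We use the Paley–Wiener theorem for strips [19]. A function $f\in L^2$ extends holomorphically to $|\operatorname{Im}z|<u$, with uniformly bounded $L^2$ norms on horizontal lines, if and only if $e^{u|\omega|}\hat f\in L^2$. In that case its boundary values $f(\cdot\pm iu)$ have Fourier transforms $e^{\mp u\omega}\hat f$.

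First let $w$ be an analytic weight, with measure $\nu$. By (2) and the evenness of $\nu$, the function $U$ belongs to this strip class for $\nu$-almost every $u>0$. So does $F$, because it is holomorphic near the poles of $R$, and $R$ is bounded away from them. Using (2), (11) and the fact that $\nu$ is carried by $|u|\ge W$, we obtain

$$\|F\|_*^2\le\Lambda\int\|F(\cdot+iu)\|^2d\nu(u)\le\Lambda\varepsilon_*^2\int\|U(\cdot+iu)\|^2d\nu(u)\le\Lambda^2\varepsilon_*^2\|U\|_*^2 .$$

Now let $w$ be an analytic weight divided by $r^{-2}+\omega^2$. The same argument applies with $\|f'\|^2+r^{-2}\|f\|^2$ in place of $\|f\|^2$ on each line. For $|\operatorname{Im}z|\ge W$,

$$|F'|^2+r^{-2}|F|^2\le2|R|^2|U'|^2+\big(2|R'|^2+r^{-2}|R|^2\big)|U|^2\le2\varepsilon_*^2\big(|U'|^2+r^{-2}|U|^2\big).$$

In both cases $\|F\|_*\le\sqrt2\,\Lambda\varepsilon_*\|U\|_*\le\varepsilon_m\|U\|_*$, which proves (10). ∎

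### B. Proof of Lemma 2

*The event.* Let

$$\mathcal E=\Big\{\max_{[0,T]}|\sigma\,g*\xi|\le\frac{\delta}{4r}\Big\}.$$

By Rice's formula [20], the expected number of upcrossings of a level $u$ by $g*\xi$ on $[0,T]$ is

$$\frac{T\|g'\|}{2\pi\|g\|}\,e^{-u^2/(2\|g\|^2)}.$$

We add the probability that the level is exceeded at time zero, and treat both signs. With $u=\delta/(4r\sigma)$, this gives the bound on $\mathbb P(\mathcal E^c)$.

*Part (a).* On $\mathcal E$ we have $y\ge-\alpha\delta/4$, so the state stays in $[-\delta/4,\delta]$. Take $v$ to be right-continuous. Integrating the state equation over a bin gives

$$\delta N_j=\int_{I_j}y-\alpha\int_{I_j}v-v((j+1)r)+v(jr).$$

Since $\alpha r=1$, this yields

$$\frac1\delta\int_{I_j}y_0-\frac52\le N_j\le\frac1\delta\int_{I_j}y_0+\frac74 . \tag{12}$$

By (7) and (12), $N_j\ge qL_j$ for every $j$. Hence $x$ is a candidate.

Put $Y_j=(r/\delta)\max_{I_j}y_0$. At a firing, the state reaches $\delta$ from below, so $y\ge\alpha\delta$ and $y_0\ge3\alpha\delta/4$ at that instant. Thus $N_j\ge1$ implies $Y_j\ge3/4$. Together with (12), this gives $N_j\le4Y_j$ for every $j$. Since $r\max_{I_j}y_0\le\int_{I_j}(y_0+r|y_0'|)$, we have

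$$\sum_jY_j\le\frac{La_{\max}}{\delta}\big(1+r\|\rho'\|_1\big)\le CML . \tag{13}$$

This proves (a).

*The variable $\Gamma$.* Define the deterministic integers $n_j=\lfloor8Y_j\rfloor+\mathbf 1_{\{j=0\}}$, and let $n=\sum_jn_j$. By (13), $n\le CML$. Define $G$ by $\hat G=\hat g/(\alpha+i\omega)$. The process $G*\xi$ is smooth and satisfies $(\alpha+\partial)(G*\xi)=g*\xi$. Set

$$\Gamma=\sup\Big\{\frac{|\psi(G*\xi)|}{\|G^\vee*\psi\|}:\ \psi\ne0\text{ of type }(n_j)\Big\}.$$

In the interior of each bin with $n_j\ge1$, fix a sequence of distinct points. For $k\ge0$, let $E_k$ be the projection onto the span of the translates of $G^\vee$ to the first $2n_j+k+1$ points of each such bin. These spaces are nested. The rank of $E_0$ is at most $3n$, and the rank of $E_k-E_{k-1}$ is at most $n$.

Let $f=G^\vee*\psi$ with $\psi$ of type $(n_j)$. Lemma 1, with the weight $|\hat G|^2=|\hat g|^2/(r^{-2}+\omega^2)$, gives $\|f-E_kf\|\le\varepsilon_{k+1}\|f\|$. Therefore

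$$f=E_0f+\sum_{k\ge1}(E_k-E_{k-1})f,\qquad \|(E_k-E_{k-1})f\|\le\varepsilon_k\|f\|.$$

Almost surely, it follows that

$$|\psi(G*\xi)|\le\|f\|\Big(\|E_0\xi\|+\sum_{k\ge1}\varepsilon_k\|(E_k-E_{k-1})\xi\|\Big).$$

This holds simultaneously for a countable dense set of locations and coefficients of $\psi$. By continuity, it holds for all $\psi$ of type $(n_j)$. The $E_k$ are deterministic, so

$$(\mathbb E\Gamma^2)^{1/2}\le\sqrt n\Big(\sqrt3+\sum_{k\ge1}\varepsilon_k\Big)\le C\sqrt{ML}.$$

The variable $\Gamma$ is the supremum of a separable centered Gaussian family with unit variances. For such a supremum, the Borell–TIS inequality [20] gives $\mathbb P(\Gamma>\mathbb E\Gamma+u)\le e^{-u^2/2}$. This is the stated tail bound.

*Part (b).* Let $\varphi$ be a compactly supported distribution and let $\varphi_1=(\alpha-\partial)\varphi$. Then

$$g^\vee*\varphi=G^\vee*\varphi_1,\qquad \varphi(g*\xi)=\varphi_1(G*\xi).$$

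So $|\langle g^\vee*\varphi,\xi\rangle|\le\Gamma\|g^\vee*\varphi\|$ whenever $\varphi_1$ has type $(n_j)$. For each measurement function in (1),

$$(\alpha-\partial)\chi_k=\delta_{t_k}-e^{-\alpha(t_k-t_{k-1})}\delta_{t_{k-1}} .$$

Suppose that $\varphi$ is a combination of these functions plus a distribution of type $(2k_j)$. Then $\varphi_1$ has type $(N_j+4k_j+\mathbf 1_{\{j=0\}})$. On $\mathcal E$ we have $N_j+4k_j\le2N_j\le8Y_j$, so $\varphi_1$ has type $(n_j)$. This proves the assertion for $S$. It also proves the second assertion, because $g^\vee=h$ in the matched design. ∎
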